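# SHARP ERROR BOUNDS AND AN OPTIMAL SCALAR FOR NORMALIZED DROPOUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A normalization layer turns the mean-preserving noise of dropout into a contraction of the output. Recent work approximates this effect by one scalar and proves an upper bound on the error when the normalization radius concentrates. We determine the order of the error. For Bernoulli dropout, we prove matching upper and lower tail bounds for the relative error, capped at one. They hold at every confidence level, for every deterministic target, and for any linear map between the mask and the normalization. They require no assumption on the radius, and their constants depend only on the keep probability. For coordinate dropout and the usual scalar, the answer has three terms and shows that the earlier bound can lose a square root. For sub-Gaussian masks, we replace the known sufficient condition for scalar approximation by a necessary and sufficient one. Finally, the usual scalar can be arbitrarily far from optimal. We correct it in closed form. Under Bernoulli dropout, the corrected scalar competes with every deterministic output vector, including the exact Monte Carlo mean.

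## 1 INTRODUCTION

A network evaluated with dropout returns a different output for each mask (Srivastava et al., 2014; Gal & Ghahramani, 2016). If LayerNorm or RMSNorm follows the mask (Ba et al., 2016; Zhang & Sennrich, 2019), these outputs may cluster around a rescaled copy of the output without dropout. We ask how tight this cluster is and which rescaling locates it.

Anonymous (2026) rescales by $1/T$, where $T$ is the root mean square normalization radius divided by the radius without dropout. Theorem 2 of that paper bounds the relative error by a radius term plus a numerator term, provided that a radius parameter $\chi_t$ is below one. Its Corollary 3 gives a sufficient condition for the error to vanish. Its Theorem 4 shows that $1/T$ is optimal in a surrogate model where the radius is held fixed.

The numerator and the radius depend on the same mask, so their fluctuations can cancel. Bounding them separately can overstate the error, and fixing the radius can select the wrong scalar. We keep them together by expressing the error through two polynomials of the mask.

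**Contributions.** First, we determine the tail of the capped relative error under Bernoulli dropout, up to constants, for every instance and target (Theorem 2). For coordinate dropout and the scalar $1/T$, the result reduces to three terms and also gives all moments (Theorem 3). The hypothesis $\chi_t<1$ is removed.

Second, for general sub-Gaussian masks we sharpen the earlier bound to a form that Gaussian masks attain. We also characterize when the error of $1/T$ vanishes (Propositions 4 and 5).

Finally, we construct a scalar whose mean squared error, with the true random radius, is at most $1+C\nu^2$ times that of the best deterministic vector (Theorem 6). Here $\nu^2$ is the relative variance of the squared radius. It is always bounded, and it is $O(1/p)$ for $p$ features of comparable size. The same scalar is optimal up to a constant at every high confidence level. All proofs are in Appendix A.

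## 2 RELATED WORK

**Dropout before normalization.** The closest work is Anonymous (2026), whose model we adopt. Its Theorem 15 displays the first-order cancellation between numerator and radius in a Gaussian limit for replicated RMSNorm layers. Our bounds capture this cancellation for each finite instance, together with what remains when it is complete. Ellmen et al. (2026) derive a first-order correction from the expected variance and apply it to protein structure models. Vasylenko et al. (2026) obtain the corresponding attenuation in a wide limit with independent, identically distributed features. Wieczorek et al. (2026) replace the squared radius by its mean in variance propagation. Chen (2026) studies masked cosine scores through separate bounds on the numerator and denominator.

**Two-sided estimates for polynomials.** Montgomery-Smith (1990) found the tails of Rademacher sums by separating the largest coefficients from the others. We use this separation for a denominator. We also use the moment formulas of Dilworth & Montgomery-Smith (1993) and Latała (1999). See Meller (2026) for chaoses of higher order. These formulas do not apply directly to a normalized output, whose denominator can be very small.

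**Ratio estimation.** Turning a statement about a ratio into a quadratic inequality is in the spirit of Fieller (1954). One step in Theorem 6 is the covariance identity of Hartley & Ross (1954) for the bias of a ratio.

## 3 FROM A NORMALIZED OUTPUT TO TWO POLYNOMIALS

**Local setting.** The input and weights are fixed, and the mask is the only source of randomness. We write $|\cdot|$ for the Euclidean norm and $\|f\|_t=(\mathbb E|f|^t)^{1/t}$. Let
$$h_\zeta=h+M\zeta,\qquad W=APh_\zeta,\qquad r=\sqrt{|Ph_\zeta|^2+\varepsilon},\qquad X=W/r,$$
where $h\in\mathbb R^p$, $M\in\mathbb R^{p\times d}$, $A\in\mathbb R^{m\times p}$, and $\varepsilon>0$. The projector $P$ is $I_p$ for RMSNorm and $I_p-p^{-1}\mathbf 1\mathbf 1^\top$ for LayerNorm. The network output is $X$ plus a fixed vector, which plays no role.

Coordinate dropout on a branch $u$ has $M=\operatorname{diag}(u)$. A general $M$ covers an intermediate linear layer, as well as masks shared within groups.

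**Masks.** Write $\zeta=\sqrt\rho\,\xi$, where the $\xi_i$ are independent and centered with unit variance. Inverted Bernoulli dropout with keep probability $q\in(0,1)$ has $\rho=(1-q)/q$ and
$$\xi_i\in\{\sqrt\rho,-1/\sqrt\rho\},\qquad \xi_i^2=1+\kappa\xi_i,\qquad \kappa=\sqrt\rho-1/\sqrt\rho. \tag{1}$$
Masks are Bernoulli unless stated otherwise. In that case $C\ge1$ depends only on $q$ and may change between occurrences. The constants in $\lesssim$ and $\asymp$ follow the same rule.

**The usual scalar.** Set $r_0^2=|Ph|^2+\varepsilon$, $\bar r^2=\mathbb Er^2$, $T=\bar r/r_0$, and $\mu=\mathbb EW=APh$. The output without dropout is $z_0=\mu/r_0$. The target of Anonymous (2026) is $z_T=z_0/T=\mu/\bar r$. Except in Proposition 1 and Theorem 2, we assume $\mu\ne0$. Define
$$v=\frac{\mu}{|\mu|},\qquad G=\frac{\sqrt\rho\,APM}{|\mu|},\qquad g=G^\top v,\qquad G_\perp=G-vg^\top,$$
$$b=\frac{\sqrt\rho\,M^\top Ph}{\bar r^2},\qquad B=\frac{\rho M^\top PM}{\bar r^2}.$$
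Then
$$W/|\mu|=v+G\xi,\qquad r^2/\bar r^2=1+2\langle b,\xi\rangle+\xi^\top B\xi-\operatorname{Tr}B. \tag{2}$$
The relative variances of the numerator and the squared radius are $\mathcal V=\|G\|_{\rm F}^2$ and $\nu^2=\operatorname{Var}(r^2)/\bar r^4$. For Bernoulli masks, put $w_i=2b_i+\kappa B_{ii}$. Equations (1) and (2) give
$$\nu^2=|w|^2+2\sum_{i\ne j}B_{ij}^2\le C\|B\|_{\rm op}\le C. \tag{3}$$
The inequalities use $\operatorname{Tr}B\le1$, $|b|^2\le\|B\|_{\rm op}$, and $\|B\|_{\rm F}^2\le\|B\|_{\rm op}\operatorname{Tr}B$.

**Error of an arbitrary target.** For a deterministic $z\ne0$, define the capped relative error
$$\Delta_z=\min\{1,\ |X-z|/|z|\}.$$
Split the numerator along $z$, and compare its longitudinal part with the radius:
$$L=\frac{\langle z,W\rangle}{|z|^2},\qquad U=\frac{W-Lz}{|z|},\qquad Q=L^2-r^2. \tag{4}$$
Both $L$ and $U$ are affine in the mask, and $Q$ is quadratic.

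**Proposition 1 (Polynomial form of the error).** *Fix any value of the mask. If $L\le0$, then $\Delta_z=1$. If $L>0$ and $F=|U|/L+|Q|/L^2$, then*
$$\tfrac18\min\{1,F\}\le\Delta_z\le2\min\{1,F\}.$$

Thus $U$ measures the change of direction, and $Q$ measures the change of length that survives normalization.

## 4 TWO-SIDED ERROR BOUNDS

**Coefficient norms.** For $t\ge1$, let $\mathcal B_t=\{y:\max_i|y_i|\le1,\ |y|\le\sqrt t\}$. For a matrix $H$, set
$$\|H\|_{(t)}=\|H\|_{\rm F}+\max_{y\in\mathcal B_t}|Hy|.$$
A vector is treated as a matrix with one row.

Call $f=f_0+H\xi+\xi^\top J\xi$ *admissible* if it is vector valued and $J=0$, or if it is real valued and $J$ is symmetric with zero diagonal. By (1), every real quadratic polynomial of a Bernoulli mask is admissible. With $J_i$ denoting the rows of $J$, define
$$N_t(f)=|f_0|+\|H\|_{(t)}+\big\|(|J_i|)_i\big\|_{(t)}+\max_{y,y'\in\mathcal B_t}y^\top Jy'.$$

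**A denominator that need not concentrate.** A few mask coordinates can make $L$ much smaller than its mean. At confidence level $t$, it suffices to enumerate the $t$ most influential ones.

Let $t\ge1$ be an integer. Add zero columns to $M$ if $d<t$, and order the coordinates so that $L=a_0+\sum_ia_i\xi_i$ with $|a_1|\ge|a_2|\ge\cdots$. For a value $\omega$ of $(\xi_1,\dots,\xi_t)$, let $U^\omega$ and $Q^\omega$ be the resulting polynomials in the remaining coordinates. Set $\theta=\min\{\sqrt\rho,1/\sqrt\rho\}$ and
$$L_\omega=a_0+\sum_{i\le t}a_i\omega_i,\qquad \sigma_t^2=\sum_{i>t}a_i^2,$$
$$D_\omega=L_\omega+\sqrt t\,\sigma_t,\qquad m_t=\big(\sqrt t\,\sigma_t-2t|a_t|/\theta\big)_+.$$
Define $\Theta_t(z)=1$ if $\min_\omega L_\omega\le m_t$. Otherwise, define
$$\Theta_t(z)=\min\left\{1,\ \max_\omega\left[\frac{N_t(U^\omega)}{D_\omega}+\frac{N_t(Q^\omega)}{D_\omega^2}\right]\right\}. \tag{5}$$
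This is a deterministic function of the weights, the features, $q$, $t$, and $z$.

**Theorem 2 (Two-sided probability bound for every target).** *For all $h,M,A,\varepsilon$, every $z\ne0$, and every integer $t\ge1$,*
$$\mathbb P\big(\Delta_z>C\,\Theta_t(z)\big)\le5e^{-t/C},\qquad \mathbb P\big(\Delta_z\ge\Theta_t(z)/C\big)\ge e^{-Ct}.$$

On any given instance, a valid tail bound for $\Delta_z$ can therefore improve on $\Theta_t(z)$ only by constant factors in the threshold and in $t$.

**Coordinate dropout.** For coordinate dropout and the target $z_T$, the enumeration is unnecessary. Define
$$H_\star=G-\tfrac12vw^\top,\qquad \alpha=\begin{cases}0&\text{for RMSNorm},\\ \sqrt{\rho/p}\;u/\bar r&\text{for LayerNorm}.\end{cases}$$
Let $\alpha^\circ$ be $\alpha$ with one entry of largest absolute value set to zero.

**Theorem 3 (Exact order for the usual scalar).** *Let $M=\operatorname{diag}(u)$. For $t\ge1$, set*
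$$\Psi_t=\min\Big\{1,\ \|H_\star\|_{(t)}+\|w\|_{(t)}^2+\|\alpha\|_{(t)}\|\alpha^\circ\|_{(t)}\Big\}. \tag{6}$$
*Then $\|\Delta_{z_T}\|_t\asymp\Psi_t$, and*
$$\mathbb P(\Delta_{z_T}>C\Psi_t)\le e^{-t},\qquad \mathbb P(\Delta_{z_T}\ge\Psi_t/C)\ge e^{-Ct}.$$

The first term in (6) is the numerator noise left after cancellation by the radius. The second is the *square* of the linear radius fluctuation. The third comes from LayerNorm centering.

For example, take RMSNorm with $q=1/2$, $\varepsilon=1$, $p=2n$, and $h=\mathbf 1$. Let $u$ indicate the first $n$ coordinates. Let the single row of $A$ equal $1$ on these coordinates and $2+1/n$ on the others. Then $\mu=\bar r^2=3n+1$, $w=2u/\bar r^2$, and $H_\star=0$. For $1\le t\le n$, the error has order $t/n$. The bound of Anonymous (2026, Theorem 2), where it applies, has order at least $\sqrt{t/n}$.

**Sub-Gaussian masks.** Now assume only that $\|\xi_i\|_{\psi_2}\le K$, meaning $\mathbb Ee^{\xi_i^2/K^2}\le2$. With $\Gamma=gg^\top-B$, set
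$$\Xi_t=K^2\big(\|G_\perp\|_{\rm F}+\sqrt t\|G_\perp\|_{\rm op}+\sqrt t\|\Gamma\|_{\rm F}+t\|\Gamma\|_{\rm op}\big)+K\sqrt t\,|g-b|+|g|^2.$$

**Proposition 4 (Sub-Gaussian bound).** *There are absolute constants $C_0,C$ such that, for every $M$ and $t\ge1$ with $C_0K\sqrt t\,|g|\le1$,*
$$\mathbb P(\Delta_{z_T}>C\,\Xi_t)\le8e^{-t}.$$
*For Gaussian masks, with $K=2$, we have $\mathbb P(\Delta_{z_T}\ge\min\{1,\Xi_t\}/C)\ge e^{-Ct}$ when the condition holds, and $\mathbb P(\Delta_{z_T}=1)\ge e^{-Ct}$ when it fails.*

In our notation, the earlier bound is at least a constant times
$$\Upsilon_t=K\sqrt t\,|b|+K^2\big(\sqrt t\|B\|_{\rm F}+t\|B\|_{\rm op}\big)+K^2\big(\|G\|_{\rm F}+\sqrt t\|G\|_{\rm op}\big).$$
Its parameter $\chi_t$ is a constant times the terms involving $b$ and $B$. Since $K\ge1$ and $|g|\le\|G\|_{\rm op}$, we have $K\sqrt t|g|\le\Upsilon_t$ and $\Xi_t\le C(\Upsilon_t+\Upsilon_t^2)$. Proposition 4 thus recovers the earlier bound, up to constants, whenever that bound is small.

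**Proposition 5 (A necessary and sufficient condition).** *Along any sequence of models with $\mu\neq0$ and $K$ bounded, $\Delta_{z_T}\to0$ in probability if and only if $\mathcal V\to0$ and $\nu\to0$.*

The earlier condition $\chi_t\to0$ is not necessary. For RMSNorm with $q=1/2$, $\varepsilon=1$, $h=(1,0)$, $u=(0,1)$, and $A=(1,0)$, the error is zero although $\|B\|_{\rm op}=1/3$.

## 5 THE OPTIMAL SCALAR WITH A RANDOM RADIUS

**Failure of the usual scalar.** Consider a single dominant coordinate. Take RMSNorm with $p=m=1$, $h=A=1$, and $u\in(0,1)$. As $\varepsilon\to0$, the output tends to $1$ under both masks, whereas $z_T\to(1+\rho u^2)^{-1/2}$. The ratio of the mean squared error of $z_T$ to the optimal one tends to infinity. This happens even for small $u$, where $\chi_t$ and $\mathcal V$ are small.

**A corrected scalar.** Define
$$\widehat T=\frac{T}{\sqrt{1+\min\{|g|^2,4\nu^2\}}},\qquad \widehat z=z_0/\widehat T. \tag{7}$$
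The factor $\sqrt{1+|g|^2}$ is the one that makes $\mathbb EQ=0$ in (4). The cap $4\nu^2$ prevents a correction larger than the radius fluctuations can justify. No masks are sampled. For coordinate dropout, the extra cost is one product with $A^\top$ and $O(p+m)$ further operations.

**Theorem 6 (Optimality among all deterministic outputs).** *There are constants $\delta_0>0$ and $C$, depending only on $q$, such that the following hold for all $h,M,A,\varepsilon$ with $\mu\ne0$.*

*(i) For every $z\in\mathbb R^m$, $\eta\ge0$, and $\delta\le\delta_0$,*
$$\mathbb P(|X-z|>\eta)\le\delta\quad\Longrightarrow\quad |\widehat z-z|\le C\eta\ \text{ and }\ \mathbb P(|X-\widehat z|>C\eta)\le\delta.$$

*(ii) The mean squared error satisfies*
$$\mathbb E|X-\widehat z|^2\le(1+C\nu^2)\min_{z\in\mathbb R^m}\mathbb E|X-z|^2.$$

The competitors need not be multiples of $z_0$, and the minimum in (ii) is attained by the exact mean $\mathbb EX$. By (3), the factor in (ii) is bounded on all instances. For coordinate dropout with bounded entries $u_i$ and $\bar r^2$ at least of order $p$, it is $1+O(1/p)$.

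**Corollary 7 (When dropout is scalar).** *Fix $q$ and a sequence of models with $\mu\ne0$. The following are equivalent.*

1. *Some sequence of deterministic nonzero targets has $\Delta_z\to0$ in probability.*
2. *$\Delta_{\widehat z}\to0$ in probability.*
3. *$\Theta_t(\widehat z)\to0$ for every fixed integer $t\ge1$.*

## 6 EXACT RATES UNDER REPLICATION

The replication of Anonymous (2026) replaces each entry of $h$ and $u$, and each column of $A$, by $k$ copies divided by $\sqrt k$. It keeps $\varepsilon$ fixed and masks the copies independently. That paper proves an $O_{\mathbb P}(k^{-1/2})$ error bound, with a matching rate for RMSNorm when a limiting covariance is nonzero. Theorem 3 gives the rate in every case.

Using the quantities of the original model, set
$$w_{\infty,i}=\frac{2\sqrt\rho\,u_i(Ph)_i+\kappa\rho u_i^2}{r_0^2+\rho|u|^2},\qquad H_\infty=G-\tfrac12vw_\infty^\top.$$

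**Corollary 8 (Replication rates).** *Assume $u\ne0$, and let $\Delta^{(k)}$ be the error $\Delta_{z_T}$ of the replicated model. As $k\to\infty$, with constants depending on the original model:*

1. *If $H_\infty\ne0$, then $\mathbb E\Delta^{(k)}$ has exact order $k^{-1/2}$.*
2. *If $H_\infty=0$, $w_\infty=0$, and the normalization is RMSNorm, then $\Delta^{(k)}=0$.*
3. *In all other cases, $\mathbb E\Delta^{(k)}$ has exact order $k^{-1}$.*

## 7 CONCLUSION

The polynomials $U$ and $Q$, measured against the affine denominator $L$, determine the error of any deterministic approximation to normalized dropout. They yield matching tail bounds without radius concentration, and a scalar that succeeds whenever any deterministic output does.

The constants are not optimized and are not claimed to be uniform as $q$ approaches zero or one. The matching lower bounds concern Bernoulli and Gaussian masks. Formula (5) involves $2^t$ patterns, so it is mainly a characterization, whereas (7) is cheap to evaluate. We treat one dropout location and report no experiments.

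## A COMPLETE PROOFS

We first collect estimates for polynomials of the mask, then prove the results in the order stated. Dividing $W$ and $r$ by $\bar r$ changes neither $X$ nor $\Theta_t$. Except in the replication proof, we therefore assume $\bar r=1$. We write $q_*=\min\{q,1-q\}$ and $L_-=\max\{-L,0\}$, and $\operatorname{sd}$ denotes standard deviation.

### A.1 Moment and tail tools

Let $\epsilon$ be a vector of independent uniform signs, and let $t\ge1$. We use two published estimates, both with absolute constants:
$$\|H\epsilon\|_t\asymp\|H\|_{(t)},\qquad \|\epsilon^\top J\epsilon\|_t\asymp\big\|(|J_i|)_i\big\|_{(t)}+\max_{y,y'\in\mathcal B_t}y^\top Jy'. \tag{8}$$
The first is the Euclidean case of Dilworth & Montgomery-Smith (1993). The second, for symmetric $J$ with zero diagonal, is due to Latała (1999).

Bernoulli masks satisfy $\theta\le|\xi_i|\le1/\theta$, and their two values differ by at least $2$. Hoeffding's inequality gives
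$$\mathbb P(|\langle a,\xi\rangle|>s|a|)\le2e^{-\theta^2s^2/2}. \tag{9}$$

The next lemma collects standard arguments. Part (a) separates homogeneous parts as in Kwapień (1987). Part (d) uses a first-passage argument in the manner of Hoffmann-Jørgensen (1974).

**Lemma 9 (Bernoulli polynomials).** *Let $f$ be admissible and $t\ge1$.*

*(a) Both $\|f\|_t$ and the sum of the $L^t$ norms of its homogeneous parts are comparable to $N_t(f)$. Moreover, $\|f\|_{2t}\le C\|f\|_t$.*

*(b) $\mathbb P(|f|>CN_t(f))\le e^{-t}$ and $\mathbb P(|f|\ge N_t(f)/C)\ge e^{-Ct}$.*

*(c) If $\max_i|y_i|\le\theta/2$, then $\mathbb P(\langle a,\xi\rangle\le\langle a,y\rangle)\ge e^{-|y|^2}/C$ for every $a$.*

*(d) If $L=a_0+\langle a,\xi\rangle$ with $a_0>0$, then $\mathbb EL_-^2\le C|a|^2\,\mathbb P(L\le0)$.*

*Proof.* (a) Among centered laws on an interval, the law on the two endpoints maximizes the mean of every convex function. The function $|f|^t$ is convex in each coordinate. Replacing one coordinate at a time gives
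$$\|f(\theta\epsilon)\|_t\le\|f(\xi)\|_t\le\|f(\epsilon/\theta)\|_t,\qquad \|f(s\xi)\|_t\le\|f(\xi)\|_t\quad(0\le s\le1).$$
Each homogeneous part is a fixed linear combination of $f(0)$, $f(\xi/2)$, and $f(\xi)$, so its norm is at most $C\|f\|_t$. The triangle inequality gives the converse for the sum of these norms. Now apply the first comparison and (8) to each part. The last assertion follows from $\mathcal B_{2t}\subset\sqrt2\,\mathcal B_t$.

(b) The first bound is Markov's inequality. The second follows from (a) and the Paley–Zygmund inequality
$$\mathbb P\big(|f|\ge\tfrac12\|f\|_t\big)\ge\tfrac14\big(\|f\|_t/\|f\|_{2t}\big)^{2t}.$$

(c) Assume $a\ne0$, and let $\mathbb P_y$ have density $\phi=\prod_i(1+y_i\xi_i)$. Under $\mathbb P_y$, the coordinates are independent with means $y_i$, and each atom has mass at least $q_*/2$. Hence $Z=\langle a,\xi-y\rangle$ is centered and satisfies $\mathbb E_yZ^4\le C(\mathbb E_yZ^2)^2$. Hölder's inequality gives
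$$\mathbb E_yZ_-=\tfrac12\mathbb E_y|Z|\ge(\mathbb E_yZ^2)^{1/2}/C,$$
so $\mathbb P_y(Z\le0)\ge1/C$ by Cauchy–Schwarz. Finally,
$$\mathbb P_y(Z\le0)^2\le\mathbb P(Z\le0)\,\mathbb E\phi^2,\qquad \mathbb E\phi^2=\prod_i(1+y_i^2)\le e^{|y|^2}.$$

(d) Let $E_j$ be the event that $j$ is the first index with $a_0+\sum_{i\le j}a_i\xi_i\le0$. Outside these disjoint events, $L_-=0$. On $E_j$, we have $L_-\le|a_j|/\theta+|\sum_{i>j}a_i\xi_i|$. Independence gives $\mathbb EL_-^2\le C|a|^2\sum_j\mathbb P(E_j)$. By (c) with $y=0$, the remaining sum is nonpositive with probability at least $1/C$. Thus $\sum_j\mathbb P(E_j)\le C\,\mathbb P(L\le0)$. □

### A.2 Proofs for arbitrary targets

*Proof of Proposition 1.* Let $E=|X-z|/|z|$. Since $U$ is orthogonal to $z$,
$$E^2=(L/r-1)^2+|U|^2/r^2. \tag{10}$$
If $L\le0$, then $E\ge1$. Otherwise put $s=r/L$, so that $|Q|/L^2=|1-s^2|$.

If $F\le1/2$, then $s\ge1/\sqrt2$ and $E\le(|1-s|+|U|/L)/s\le\sqrt2F$. If $F>1/2$, the upper bound is trivial.

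If $E\le1/2$, then $s\le2$ and $F\le sE+(1+s)sE\le8E$. If $E>1/2$, the lower bound is trivial. □

Equation (10) also shows that
$$E\le1\quad\Longrightarrow\quad |U|\le rE\ \text{ and }\ |Q|\le3r^2E. \tag{11}$$

*Proof of Theorem 2.* Write $L=L_\omega+R$, where $R=\sum_{i>t}a_i\xi_i$ is independent of $\omega$. Let $\lambda=\min_\omega L_\omega$. Each pattern $\omega$ has probability at least $q_*^t$.

**The case $\lambda\le m_t$.** Here $\Theta_t=1$, so the upper bound is trivial. We claim that $\mathbb P(R\le-m_t)\ge e^{-t}/C$. If $m_t=0$, use Lemma 9(c) with $y=0$. If $m_t>0$, set $y_i=-\sqrt t\,a_i/\sigma_t$ for $i>t$. Then
$$|y_i|\le\sqrt t\,|a_t|/\sigma_t<\theta/2,\qquad |y|^2=t,\qquad \sum_{i>t}a_iy_i=-\sqrt t\,\sigma_t\le-m_t,$$
and the same lemma proves the claim. Choosing a minimizing pattern gives $\mathbb P(L\le0)\ge e^{-Ct}$. On this event, $\Delta_z=1$.

**Upper bound when $\lambda>m_t$.** All the $L_\omega$ are now positive. Let $n_+$ count the indices $i\le t$ for which $\xi_i$ has the sign of $a_i$, treating zero as positive. Then
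$$L_\omega\ge\lambda+2|a_t|n_+.$$
By Chernoff's bound, $n_+\ge q_*t/2$ outside an event of probability at most $e^{-q_*t/8}$. In that case,
$$L_\omega\ge m_t+q_*t|a_t|\ge\frac{q_*\theta}{2}\Big(m_t+\frac{2t|a_t|}{\theta}\Big)\ge\frac{q_*\theta}{2}\sqrt t\,\sigma_t.$$
By (9), $|R|\le(q_*\theta/4)\sqrt t\,\sigma_t$ outside an event of probability at most $2e^{-t/C}$. When both estimates hold, $L\ge L_\omega/2\ge D_\omega/C$.

Conditionally on $\omega$, Lemma 9(b) gives $|U|\le CN_t(U^\omega)$ and $|Q|\le CN_t(Q^\omega)$ with failure probability at most $2e^{-t}$. A union bound and Proposition 1 give the upper bound.

**Lower bound when $\lambda>m_t$.** Condition on a maximizing pattern in (5). Let $f\in\{U^\omega,Q^\omega\}$ correspond to the larger of its two terms. By Lemma 9(b), $|f|\ge N_t(f)/C_1$ with conditional probability at least $e^{-C_1t}$. By (9), we can choose $C_2\ge1$ so that
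$$\mathbb P(|R|>C_2\sqrt t\,\sigma_t)\le\tfrac12e^{-C_1t}.$$
With conditional probability at least $\frac12e^{-C_1t}$, we therefore have both $|f|\ge N_t(f)/C_1$ and $L\le C_2D_\omega$. On this event, either $L\le0$ or $F\ge\Theta_t/(2C_1C_2^2)$. In both cases, Proposition 1 gives $\Delta_z\ge\Theta_t/C$. Multiplying the probability by $q_*^t$ finishes the proof. □

### A.3 Proof for coordinate dropout

For a vector $a$, write $\mathcal C_a=\sum_{i\ne j}a_ia_j\xi_i\xi_j$. The two quadratic terms that appear in $Q$ have the same sign. The next lemma shows that they cannot hide each other.

**Lemma 10 (No cancellation at second order).** *For any vectors $g,\alpha$ and $t\ge1$,*
$$|g|^2+\|\mathcal C_g+\mathcal C_\alpha\|_t\asymp\|g\|_{(t)}^2+\|\alpha\|_{(t)}\|\alpha^\circ\|_{(t)}.$$

*Proof.* For every $a$,
$$0\le\langle a,\xi\rangle^2-\mathcal C_a\le|a|^2/\theta^2,\qquad \|\mathcal C_a\|_t+|a|^2\asymp\|a\|_{(t)}^2. \tag{12}$$
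The first statement is pointwise. The second follows from it and Lemma 9(a).

Suppose that $\alpha_1$ is the entry removed in $\alpha^\circ$. We have
$$\|\mathcal C_\alpha\|_2^2=2\sum_{i\ne j}\alpha_i^2\alpha_j^2\ge2|\alpha|^2|\alpha^\circ|^2,\qquad\text{so}\qquad |\alpha^\circ|^2\le\|\mathcal C_\alpha\|_2\lesssim\|\mathcal C_\alpha\|_t. \tag{13}$$
Write $\mathcal C_\alpha=2\alpha_1\xi_1\langle\alpha^\circ,\xi\rangle+\mathcal C_{\alpha^\circ}$. Averaging over $\xi_1$ shows that both summands have $L^t$ norm at most $2\|\mathcal C_\alpha\|_t$. Together with (12) and (13), this gives
$$\|\mathcal C_\alpha\|_t\asymp|\alpha_1|\,\|\alpha^\circ\|_{(t)}+\|\alpha^\circ\|_{(t)}^2\asymp\|\alpha\|_{(t)}\|\alpha^\circ\|_{(t)}. \tag{14}$$
The upper bound in the lemma follows from (12) and (14).

For the lower bound, let $S=|g|^2+\|\mathcal C_g+\mathcal C_\alpha\|_t$. By (13),
$$|\alpha^\circ|^2\le\|\mathcal C_g+\mathcal C_\alpha\|_2+\sqrt2|g|^2\lesssim S.$$
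Let $g'$ be $g$ with its first entry set to zero. Averaging over $\xi_1$ gives $\|\mathcal C_{g'}+\mathcal C_{\alpha^\circ}\|_t\le S$. By (12),
$$\langle g',\xi\rangle^2\le\langle g',\xi\rangle^2+\langle\alpha^\circ,\xi\rangle^2\le\mathcal C_{g'}+\mathcal C_{\alpha^\circ}+(|g|^2+|\alpha^\circ|^2)/\theta^2.$$
Taking $L^t$ norms yields $\|g'\|_{(t)}^2\lesssim S$. Since $\|g\|_{(t)}\le\|g'\|_{(t)}+2|g|$, we obtain $\|g\|_{(t)}^2\lesssim S$. Finally, $\|\mathcal C_\alpha\|_t\le S+\|\mathcal C_g\|_t\lesssim S$, and (14) applies. □

*Proof of Theorem 3.* For $z=z_T$ and any mask law, (2) and (4) give
$$L=1+\langle g,\xi\rangle,\qquad U=G_\perp\xi,\qquad Q=|g|^2+2\langle g-b,\xi\rangle+\xi^\top\Gamma\xi-\operatorname{Tr}\Gamma. \tag{15}$$
For coordinate dropout, $B_{ij}=-\alpha_i\alpha_j$ when $i\ne j$. By (1),
$$Q=|g|^2+\sum_i(2g_i-w_i+\kappa g_i^2)\xi_i+\mathcal C_g+\mathcal C_\alpha.$$
Put $\Phi_t=\|U\|_t+\|Q\|_t$. Since $\|(g_i^2)_i\|_{(t)}\le2|g|^2$, Lemmas 9(a) and 10 give
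$$\Phi_t\asymp\|G_\perp\|_{(t)}+\|2g-w\|_{(t)}+\|g\|_{(t)}^2+\|\alpha\|_{(t)}\|\alpha^\circ\|_{(t)}. \tag{16}$$
The two parts of $H_\star=G_\perp+v(g-w/2)^\top$ have orthogonal ranges. Hence the sum of the first two terms in (16) is comparable to $\|H_\star\|_{(t)}$.

If $\|H_\star\|_{(t)}\le1$, then $\|2g-w\|_{(t)}^2\lesssim\|H_\star\|_{(t)}$, so we may replace $\|g\|_{(t)}^2$ by $\|w\|_{(t)}^2$ in (16). Otherwise, $\Phi_t\gtrsim1$ and $\Psi_t=1$. In both cases, $\min\{1,\Phi_t\}\asymp\Psi_t$.

**Upper bound.** Proposition 1 implies the pointwise inequality
$$\Delta_{z_T}\le4\langle g,\xi\rangle^2+4|U|+8|Q|,$$
because either $L\ge1/2$ or the first term exceeds one. By (16), $\|\Delta_{z_T}\|_t\lesssim\min\{1,\Phi_t\}$. Markov's inequality gives the upper tail bound.

**Lower bound.** We have $P_{ii}\ge1/2$, since $\mu\ne0$ excludes LayerNorm with $p=1$. Before rescaling, $\bar r^2\ge r_0^2+\rho|u|^2/2$ and $r\le r_0+\sqrt\rho\,|u|/\theta$. Thus $r\le C\bar r$ for every mask. Equation (11) now gives
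$$\min\{1,|U|+|Q|\}\le C\Delta_{z_T}.$$
Apply Lemma 9(b) to whichever of $U$ and $Q$ has the larger $L^t$ norm. This proves the lower tail bound, which implies $\|\Delta_{z_T}\|_t\gtrsim\Psi_t$. □

### A.4 Proofs for sub-Gaussian masks

For $t\ge1$, each of the following holds with probability at least $1-2e^{-t}$, with an absolute $C$ (Rudelson & Vershynin, 2013; Vershynin, 2018):
$$\begin{gathered}|\langle a,\xi\rangle|\le CK\sqrt t\,|a|,\qquad |H\xi|\le CK^2(\|H\|_{\rm F}+\sqrt t\|H\|_{\rm op}),\\ |\xi^\top\Gamma\xi-\operatorname{Tr}\Gamma|\le CK^2(\sqrt t\|\Gamma\|_{\rm F}+t\|\Gamma\|_{\rm op}).\end{gathered} \tag{17}$$
For Gaussian $\xi$ and symmetric $\Gamma$, the $L^t$ norm of each left side is comparable to its right side with $K=2$. This is classical. See Latała (1999) for the quadratic case.

*Proof of Proposition 4.* For large enough $C_0$, the first bound in (17) gives $L\ge1/2$. Apply (17) to the other three random terms in (15). Proposition 1 and a union bound over the four events give the upper bound.

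Now let $\xi$ be Gaussian. If the condition fails, then
$$\mathbb P(L\le0)\ge\mathbb P(\xi_1\le-2C_0\sqrt t)\ge e^{-Ct}.$$
Suppose it holds. In (15), the constant term of $Q$ is its mean, and the linear term is its odd part. Each has $L^t$ norm at most $\|Q\|_t$. Therefore
$$\|Q\|_t\asymp|g|^2+\sqrt t\,|g-b|+\sqrt t\|\Gamma\|_{\rm F}+t\|\Gamma\|_{\rm op}.$$
It follows that $\|U\|_t+\|Q\|_t\asymp\Xi_t$, and that doubling $t$ changes each norm by at most a constant factor. By Paley–Zygmund, $|U|+|Q|\ge\Xi_t/C$ with probability at least $e^{-C_1t}$. The condition gives $L\le C$ outside an event of probability $\frac12e^{-C_1t}$. Apply Proposition 1 on the intersection. □

*Proof of Proposition 5.* Rescale $A$ so that $\mu=v$. Then $z_T=v$, $\mathcal V=\|W-v\|_2^2$, and $\nu=\|r^2-1\|_2$. Sufficiency follows from Chebyshev's inequality.

For necessity, (17) gives $\|f\|_8\le C_K\|f\|_2$ for every vector-valued affine $f$. This applies to $W$ and to $(Ph_\zeta,\sqrt\varepsilon)$, whose length is the radius. In particular, $\|r\|_8$ is bounded.

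If $\Delta_{z_T}\to0$ in probability, then $W-rv=r(X-v)\to0$ in probability. Thus $|W|$ is bounded in probability. Paley–Zygmund shows that $\|W\|_2$ is bounded, and hence so is $\|W\|_8$. Uniform integrability now gives $\|W-rv\|_2\to0$.

Taking expectations yields $\mathbb Er\to1$, so $\|r-1\|_2^2=2-2\mathbb Er\to0$. It follows that $\|W-v\|_2\to0$. The bound on $\|r\|_8$ also gives $\|r^2-1\|_2\to0$. □

### A.5 Proofs for the corrected scalar

**Lemma 11 (From one event to mean square).** *There is $\delta_1=\delta_1(q)>0$ such that $\mathbb P(|X-z|>\eta)\le\delta_1$ implies $\|W\|_2\le C(|z|+\eta)$. If also $|z|=1$ and $\eta\le1$, then $\|U\|_2+\|Q\|_2\le C\eta$.*

*Proof.* By Lemma 9, there is $\pi_0>0$ with $\mathbb P(|f|\ge\|f\|_2/C)\ge\pi_0$ for all admissible $f$. Take $\delta_1=\pi_0/3$. Outside an event of probability at most $2\pi_0/3$, both $|X-z|\le\eta$ and $r^2\le3/\pi_0$ hold. There, $|W|\le C(|z|+\eta)$. Under the additional assumptions, (11) gives $|U|+|Q|\le C\eta$ there as well. For each $f\in\{W,U,Q\}$, this set meets the event $|f|\ge\|f\|_2/C$, which proves the bounds. □

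*Proof of Theorem 6.* Set
$$V=\langle v,W\rangle,\qquad \gamma=|g|=\frac{\operatorname{sd}(V)}{\mathbb EV},\qquad \tau=\frac{\operatorname{sd}(r)}{\mathbb Er}.$$
Here $\mathbb EV=|\mu|$, and $\widehat z=\mu\sqrt{1+\min\{\gamma,2\nu\}^2}$. Hölder's inequality gives $1=(\mathbb Er^2)^3\le(\mathbb Er)^2\,\mathbb Er^4$. Hence $1+\tau^2=(\mathbb Er)^{-2}\le1+\nu^2$. With (3) and the triangle inequality in $L^2$, we obtain
$$\tau\le\nu\le C,\qquad \mathbb Er\ge1/C,\qquad |\gamma-\tau|\le\Big\|\frac{V}{\mathbb EV}-\frac{r}{\mathbb Er}\Big\|_2. \tag{18}$$

**Part (i).** It suffices to prove $|\widehat z-z|\le C\eta$. We will choose $\eta_0\in(0,1)$ and $\delta_0\le\delta_1$ small, depending only on $q$. If $\eta\ge\eta_0|z|$, the claim follows from Lemma 11 and $|\widehat z|\le\|V\|_2\le\|W\|_2$.

Otherwise, rescale $A$, $z$, and $\eta$ so that $|z|=1$ and $\eta<\eta_0$. The constants in the rest of this part do not depend on $\eta_0$ or $\delta_0$. Lemma 11 and $\mathbb EQ=\mathbb EL^2-1$ give
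$$\|W\|_2\le C,\qquad \|U\|_2+\|Q\|_2\le C\eta,\qquad \big|\|L\|_2-1\big|\le C\eta.$$

The event $L\le0$ forces $|X-z|\ge1$, so its probability is at most $\delta_0$. For small $\delta_0$, Lemma 9(c) with $y=0$ then implies $\mathbb EL>0$. Consequently,
$$\|L_-\|_2\le\delta_0^{1/4}\|L-\mathbb EL\|_4\le C\delta_0^{1/4}\operatorname{sd}(L).$$
Since $(|L|-r)^2\le|Q|$,
$$\|L-r\|_2\le C\sqrt\eta+C\delta_0^{1/4}\operatorname{sd}(L). \tag{19}$$
For small $\eta_0$ and $\delta_0$, equations (18) and (19) give $\mathbb EL\ge\mathbb Er/2\ge1/C$.

We have $\mu=(\mathbb EL)z+\mathbb EU$, with $\mathbb EU$ orthogonal to $z$. Thus $|\mu|\asymp1$ and $|v-z|\le C\eta$. Since $L=\langle z,W\rangle$, it follows that $\|V-L\|_2\le C\eta$. The uncapped target
$$\widetilde z=v\|V\|_2=\mu\sqrt{1+\gamma^2}$$
therefore satisfies $|\widetilde z-z|\le C\eta$. If $\gamma\le2\nu$, then $\widehat z=\widetilde z$ and we are done.

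Suppose that $\gamma>2\nu$. We have $\operatorname{sd}(L)\le C\gamma+C\eta$, and both $\mathbb EV$ and $\mathbb Er$ are bounded below. Equations (18) and (19) give
$$\gamma/2\le\gamma-\tau\le C\|V-r\|_2\le C\sqrt\eta+C\delta_0^{1/4}\gamma.$$
For small $\delta_0$, this forces $\gamma^2\le C\eta$. Hence $|\widehat z-\widetilde z|\le|\mu|\gamma^2/2\le C\eta$, which proves (i).

**Part (ii).** Let $s=\|X-\mathbb EX\|_2$, so that the minimum equals $s^2$. Introduce the intermediate target
$$z_1=\frac{\mathbb E[rX]}{\mathbb Er}=\frac{\mu}{\mathbb Er}=\mu\sqrt{1+\tau^2}.$$
The Hartley–Ross identity $z_1-\mathbb EX=\mathbb E[(r/\mathbb Er-1)(X-\mathbb EX)]$ gives
$$|z_1-\mathbb EX|\le\tau s\le\nu s,\qquad \|X-z_1\|_2\le Cs. \tag{20}$$
We claim that
$$\|W-rz_1\|_2\le Cs. \tag{21}$$
By Chebyshev's inequality, Lemma 11 applies to $z_1$ with $\eta=\|X-z_1\|_2/\sqrt{\delta_1}\le Cs$. If $\eta>|z_1|$, its first conclusion proves (21).

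Otherwise, rescale so that $|z_1|=1$, and define $L,U,Q$ for this target. Then
$$\|U\|_2+\|Q\|_2\le C\eta,\qquad \|L\|_2\le C,\qquad \mathbb EL=\mathbb Er>0.$$
Also $\mathbb P(L\le0)\le\|X-z_1\|_2^2\le Cs^2$, so Lemma 9(d) yields $\|L_-\|_2\le Cs$.

Where $r\le1$, we have $|L-r|\le|X-z_1|$. Where $r>1$, we have
$$|L-r|\le\frac{|Q|}{|L|+r}+2L_-\le|Q|+2L_-.$$
Thus $\|L-r\|_2\le Cs$. Since $W-rz_1=(L-r)z_1+U$, this proves (21).

By (18) and (21),
$$|\mu|\,|\gamma-\tau|\le\|\langle v,W-rz_1\rangle\|_2\le Cs.$$
The function $x\mapsto\sqrt{1+x^2}$ is $2\nu$-Lipschitz on $[0,2\nu]$. This interval contains $\tau$, so replacing $\gamma$ by $\min\{\gamma,2\nu\}$ does not increase its distance to $\tau$. Therefore $|\widehat z-z_1|\le C\nu s$. With (20),
$$\mathbb E|X-\widehat z|^2=s^2+|\mathbb EX-\widehat z|^2\le(1+C\nu^2)s^2.\qquad\square$$

*Proof of Corollary 7.* Statement 2 implies statement 1. Under statement 1, Theorem 6(i) applies eventually with $\eta=\beta|z|$, for any fixed $\beta>0$. Hence $|\widehat z-z|/|z|\to0$, which gives statement 2. The lower bound in Theorem 2 shows that statement 2 implies statement 3. Its upper bound gives the converse, by first taking the limit along the sequence and then letting $t\to\infty$. □

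### A.6 Proof for replication

*Proof of Corollary 8.* Put $\iota=0$ for RMSNorm and $\iota=1$ for LayerNorm. Replication preserves $\mu$, $r_0$, and $|u|$. Each copy of column $i$ of $G$ is the original column divided by $k$. Moreover,
$$\bar r_k^2=r_0^2+\rho\Big(1-\frac{\iota}{kp}\Big)|u|^2,\qquad w^{(k)}_{i,j}=\frac{2\sqrt\rho\,u_i(Ph)_i+\kappa\rho\big(1-\frac{\iota}{kp}\big)u_i^2}{k\bar r_k^2}.$$
Consequently,
$$\|H_\star^{(k)}\|_{\rm F}=\frac{\|H_\infty\|_{\rm F}+O(\iota/k)}{\sqrt k},\qquad |w^{(k)}|^2=\frac{|w_\infty|^2+O(\iota/k)}{k},\qquad |\alpha^{(k)}|^2=\frac{\iota\rho|u|^2}{kp\,\bar r_k^2}.$$
Every entry of $\alpha^{(k)}$ is repeated $k$ times, so removing one leaves at least a fraction $1-1/k$ of its squared norm. Finally, $\|H\|_{\rm F}\le\|H\|_{(1)}\le2\|H\|_{\rm F}$ for every $H$. Theorem 3 with $t=1$ gives the three cases. □
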